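# An eighth-order barrier for scenario-tree model predictive control under small noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many scenarios tree-based model predictive control (MPC) needs in order to improve on the fourth-order suboptimality of nominal MPC. We consider smooth problems with a fixed horizon $N$, a unique nondegenerate nominal solution and no active constraints. The noise is i.i.d., bounded and $n$-dimensional, and its level $\sigma$ tends to zero. We prove that a tree yields suboptimality $O(\sigma^{2p+2})$ on all such problems if and only if it matches the joint noise moments up to degree $p$ and, at every node, the conditional moments up to degree $\lfloor p/2\rfloor$. The smallest tree of order six has $nN+1$ scenarios. For noise with vanishing third moments, the smallest tree of order eight has $2nN$. Any higher order requires exponentially many: we construct a linear system with convex cost on which every tree with fewer than $(n+1)^N$ scenarios loses at least a constant times $\sigma^8$, even if it is tuned to the problem and to $\sigma$. For noise with a density, we determine the exact exponential growth rate in $N$ of the smallest tree of every order, by an entropy formula.

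**Index Terms.** Stochastic optimal control, predictive control, scenario trees, cubature.

## I. Introduction

Scenario-tree model predictive control (MPC) replaces the future disturbances by a finite tree and optimizes one control input per node [1]. Nominal MPC is the case of a single scenario. Messerer, Baumgärtner, Lucia and Diehl [2] showed that, for smooth unconstrained problems, its suboptimality is $O(\sigma^4)$ in the level of uncertainty $\sigma$. Related results appear in [3], [4]. The example in [2] compares this one scenario with the exact tree of $2^N$ scenarios. This raises the question of what the trees in between achieve: how many scenarios does each further power of $\sigma$ cost?

Trees are commonly designed by moment matching [5] or quadrature [6]. Their growth is limited by ending the branching after a robust horizon [1], or by branching only along a central path, as in the stochastic extended path method in economics [7]. For plain integration, the cost of matching moments is classical. In dimension $d$, degree two takes $d+1$ points and degree three takes $2d$ points in the symmetric case [8], [9]. Every fixed degree takes polynomially many [10].

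A tree also encodes what the controller knows at each time, and this affects the solution [11]. It is well known that iterated conditional expectations can distinguish processes with the same law [12]. An analogue of Tchakaloff's theorem for martingales, with exponentially many paths, is given in [13].

Available error bounds for sampled and quantized trees also lead to sizes exponential in the horizon [14], [15]. These are sufficient sizes for particular constructions. They do not rule out much smaller trees for smooth problems, in particular trees adapted to the problem as in [16], [17].

### A. Contribution and outline

We say that a tree has order $q$ if its suboptimality is $O(\sigma^q)$ on every smooth problem with a unique, nondegenerate, interior nominal solution. For bounded i.i.d. noise, Theorem 1 gives necessary and sufficient conditions for each order. Theorems 2 to 4 give the following minimal sizes.

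| Order | Minimal number of scenarios |
|---|---|
| 4 | $1$, as shown in [2] |
| 6 | $nN+1$ |
| 8 | linear in $N$, and exactly $2nN$ if the third moments vanish |
| $2p+2\ge10$ | at least $(n+1)^N$, and $\gamma_p^{N+o(N)}$ if the noise has a density |

The rate $\gamma_p$ is defined in (8). The bound $(n+1)^N$ holds on a single convex problem, even for trees chosen with knowledge of that problem. To our knowledge, the order conditions, this barrier and the growth rate are new. The counts for orders six and eight follow by combining the order conditions with the classical cubature arguments of [8], [9].

Section II defines the problem. Section III derives the order conditions and Section IV the tree sizes. Section V gives an example, and Section VI concludes.

### B. Notation and preliminaries

Trajectories are written as $\check u=(u_0,\dots,u_{N-1})$. For a multi-index $\alpha$, the monomial $y^\alpha$ has degree $|\alpha|$. The noise moments are $\mu_\alpha:=\mathbb E w^\alpha$.

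A *rule* is a finitely supported probability distribution on $\mathbb R^n$. It has *degree* $d$ if its moments equal $\mu_\alpha$ for all $|\alpha|\le d$. Its Shannon entropy, with natural logarithms, is denoted by $H$.

We use Tchakaloff's theorem [10]: the moments up to degree $d$ of a compactly supported distribution on $\mathbb R^n$ are those of a rule with at most $\binom{n+d}{d}$ atoms. The positive constants $c,C$ may change from line to line.

## II. Scenario trees and suboptimality

### A. The stochastic optimal control problem

Consider the system
$$x_{k+1}=f_k(x_k,u_k,\sigma w_k),\qquad x_0=\bar x_0,$$
with noise $w_k\in\mathbb R^n$ and inputs in a compact set $U\subset\mathbb R^{n_u}$. Let $J(\check u,\check y)$ be the total cost $\sum_{k<N}L_k(x_k,u_k)+E(x_N)$ under the disturbances $y_k=\sigma w_k$. The stochastic optimal control problem (OCP) minimizes its expectation over feedback policies. Dynamic programming (DP) gives $V^\star_{\sigma,N}=E$ and
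$$Q^\star_{\sigma,k}(x,u)=L_k(x,u)+\mathbb E\,V^\star_{\sigma,k+1}(f_k(x,u,\sigma w)),\qquad V^\star_{\sigma,k}(x)=\min_{u\in U}Q^\star_{\sigma,k}(x,u).$$
We denote the optimal policy by $\pi^\star_{\sigma,k}$ and set $A_{\sigma,k}:=Q^\star_{\sigma,k}-V^\star_{\sigma,k}\ge0$.

### B. Scenario-tree MPC

A *scenario tree* $T$ is a finite rooted tree whose leaves, the *scenarios*, all have depth $N$. Each edge carries a positive transition probability and a vector in $\mathbb R^n$. Sibling edges may carry the same vector.

A random path from the root defines vectors $\xi_0,\dots,\xi_{N-1}$. We write $\mathbb E_k$ for the expectation given the node at depth $k$, and call the conditional law of $\xi_k$ the rule at that node. The tree OCP is
$$\min\ \mathbb E\,J(\check u,\sigma\check\xi),\qquad u_k\in U\text{ a function of the node at depth }k.\tag{1}$$

As in [2], the horizon shrinks and minimization is global. At time $k$, the controller solves (1) for the remaining stages from the current state, using the first $N-k$ levels of $T$. It applies the root input $\pi^T_{\sigma,k}(x)$, with ties broken measurably.

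### C. The order of a tree

Let $\Delta V^T_\sigma$ be the expected cost of this controller on the true system, minus $V^\star_{\sigma,0}(\bar x_0)$. Telescoping the DP recursion along the closed loop gives the standard identity
$$\Delta V^T_\sigma=\sum_{k=0}^{N-1}\mathbb E\,A_{\sigma,k}\big(x_k,\pi^T_{\sigma,k}(x_k)\big).\tag{2}$$
Our lower bounds use only the term $k=0$. They therefore hold whichever trees or controllers are used at later times.

**Assumption 1 (Noise).** The $w_k$ are independent with a common distribution $\mathcal W$ that has zero mean, identity covariance and compact support.

This assumption is in force throughout, and $\mathcal W$ is fixed.

**Definition 1 (Regularity and order).** A problem is *regular* if $f_k,L_k,E\in C^\infty$ and $J(\cdot,0)$ has a unique minimizer in $U^N$, which is interior and at which the Hessian is positive definite. A tree has *order* $q$ if $\Delta V^T_\sigma=O(\sigma^q)$ as $\sigma\to0$ for every regular problem with horizon $N$. The smallest number of scenarios of such a tree is $S_q(N)$.

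The constants in $O(\cdot)$ may depend on the problem, the tree and $N$.

## III. Analysis of the order

Fix an integer $p\ge1$ and let $r:=\lfloor p/2\rfloor$. The order conditions are:

- **(C1)** The rule at every non-leaf node has degree $r$.
- **(C2)** The vectors $\check\xi,\check w\in\mathbb R^{nN}$ have the same moments up to total degree $p$.

After a smoothness lemma, we show that these conditions are sufficient (Lemma 2). We then introduce test problems (Lemma 3) which show that they are necessary (Lemma 4).

**Lemma 1.** *Consider a regular problem with nominal solution $(\bar x_k,\bar u_k)$. For $(x,u,\sigma)$ near $(\bar x_k,\bar u_k,0)$, the function $Q^\star_{\sigma,k}(x,u)$ is smooth in all arguments and has a positive definite Hessian in $u$. Its minimizer over $U$ is unique and interior, and $\pi^\star_{\sigma,k}$ and $V^\star_{\sigma,k}$ are smooth. The same holds for the DP recursion of (1) at each node of a fixed tree.*

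*Proof.* By compactness of $U$ and of the noise support, all value functions are continuous. At $\sigma=0$ they equal the nominal ones.

We argue by backward induction. Local smoothness of the value functions at stage $k+1$ gives local smoothness of $Q$ at stage $k$. The nominal function $Q^\star_{0,k}(\bar x_k,\cdot)$ has the unique minimizer $\bar u_k$, since another one would give a second nominal solution. Its Hessian there is a Schur complement in the Hessian of $J(\cdot,0)$ with respect to $(u_k,\dots,u_{N-1})$, and hence is positive definite. By continuity and compactness, all minimizers are close to $\bar u_k$ when $(x,\sigma)$ is close to $(\bar x_k,0)$. The implicit function theorem completes the step. ∎

**Lemma 2.** *Let $T$ satisfy (C1) and (C2). For every regular problem, $\pi^T_{\sigma,0}(x)-\pi^\star_{\sigma,0}(x)=O(\sigma^{p+1})$, uniformly for $x$ near $\bar x_0$.*

*Proof.* All estimates are uniform for an initial state and input $(x,u)$ near $(\bar x_0,\bar u_0)$. Write the later inputs on the tree as $u_k=\pi^\star_{\sigma,k}(x_k)+v_k$, with one vector $v_k$ per node. Collect these vectors in $v$, and let $\Phi(v,\sigma)$ be the objective of (1). Let $Q^T_\sigma(x,u)$ be its minimum over $v$. By Lemma 1, this minimum is attained near $v=0$.

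At a node of depth $k$, define the integration error
$$d_k(x,u,\sigma):=\mathbb E_kV^\star_{\sigma,k+1}(f_k(x,u,\sigma\xi_k))-\mathbb E\,V^\star_{\sigma,k+1}(f_k(x,u,\sigma w)).$$
Then $L_k+\mathbb E_kV^\star_{\sigma,k+1}(x_{k+1})=Q^\star_{\sigma,k}+d_k$. Summing over $k$ gives a decomposition of the kind used in [16], [17]:
$$\Phi(v,\sigma)=Q^\star_{\sigma,0}(x,u)+\sum_{k=1}^{N-1}\mathbb E\,A_{\sigma,k}(x_k,u_k)+\sum_{k=0}^{N-1}\mathbb E\,d_k(x_k,u_k,\sigma).\tag{3}$$

The first sum vanishes at $v=0$ and is at least $c\|v\|^2$ nearby. For the second sum, expand $y\mapsto V^\star_{\sigma,k+1}(f_k(x,u,y))$ to degree $r$. Condition (C1) gives $d_k=O(\sigma^{r+1})$, so $d_k$ is $\sigma^{r+1}$ times a smooth function. Hence, for small $v$,
$$\Phi(v,\sigma)-\Phi(0,\sigma)\ge c\|v\|^2-C|\sigma|^{r+1}\|v\|\ge-\tfrac{C^2}{4c}\,\sigma^{2r+2}.$$
Since $2r+2\ge p+1$, we obtain
$$Q^T_\sigma(x,u)=\Phi(0,\sigma)+O(\sigma^{p+1}).\tag{4}$$

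Let $G(\check y,\sigma)$ be the total cost under the disturbances $\check y$ when $u$ is followed by the policies $\pi^\star_{\sigma,k}$. This function is smooth near zero, and
$$\Phi(0,\sigma)=\mathbb E\,G(\sigma\check\xi,\sigma),\qquad Q^\star_{\sigma,0}(x,u)=\mathbb E\,G(\sigma\check w,\sigma).$$
Expanding $G$ in $\check y$ to degree $p$ and using (C2), these two quantities differ by $O(\sigma^{p+1})$.

Together with (4), the smooth function $Q^T_\sigma-Q^\star_{\sigma,0}$ is $O(\sigma^{p+1})$. It is thus $\sigma^{p+1}$ times a smooth function, so its gradient in $u$ is also $O(\sigma^{p+1})$. The claim follows from local strong convexity of $Q^\star_{\sigma,0}$ in $u$. ∎

For the test problems, let $g:\mathbb R^{nN}\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R$ be smooth, zero at the origin, and bounded together with their first two derivatives. Take $U=[-1,1]$ and
$$J(\check u,\check y)=\tfrac12\|\check u\|^2+\tfrac12\|\check y\|^2-\varepsilon u_0\,g(\check y)-\varepsilon\sqrt{2+u_0}\,\sum_{k=1}^{N-1}u_k\,h(y_k),\tag{5}$$
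where the square root is extended smoothly outside $U$.

This is the cost of an OCP with linear time-varying dynamics and additive noise, whose state records past inputs and disturbances. If $g$ is a sum of functions of the individual $y_k$, it suffices to record $u_0$ and the latest input and disturbance. This takes $n+2$ states.

Define
$$\Lambda^T_\sigma:=\varepsilon\,\mathbb E\,g(\sigma\check\xi)+\frac{\varepsilon^2}{2}\sum_{k=1}^{N-1}\mathbb E\big[(\mathbb E_kh(\sigma\xi_k))^2\big].$$
Let $\Lambda^\star_\sigma$ be the same expression for the true noise, for which the conditional expectation is the constant $\mathbb Eh(\sigma w)$.

**Lemma 3.** *For small $\varepsilon>0$, problem (5) is regular and $J$ is strongly convex on $U^N\times\mathbb R^{nN}$. For every tree and every $\sigma$, the term $k=0$ in (2) equals $\frac12(\Lambda^T_\sigma-\Lambda^\star_\sigma)^2$.*

*Proof.* We have $J(\check u,0)=\frac12\|\check u\|^2$, and the Hessian of $J$ is $I+O(\varepsilon)$ uniformly on $U^N\times\mathbb R^{nN}$.

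Given $u_0$, the optimal later inputs are $u_k=\varepsilon\sqrt{2+u_0}\;\mathbb E_kh(\sigma\xi_k)$. Substituting them leaves $\frac12u_0^2-\Lambda^T_\sigma u_0$ plus a constant, so the tree selects $u_0=\Lambda^T_\sigma$. Since $g$ and $h$ are bounded, one small $\varepsilon$ keeps all these inputs inside $U$ for all $T$ and $\sigma$. The same computation for the true noise gives $A_{\sigma,0}(\bar x_0,u_0)=\frac12(u_0-\Lambda^\star_\sigma)^2$. ∎

From now on, $\psi:\mathbb R^n\to\mathbb R^n$ is a fixed smooth map with compact support that equals the identity near zero.

**Lemma 4.** *If $\Delta V^T_\sigma=o(\sigma^{2p})$ for all problems of Lemma 3, then $T$ satisfies (C1) and (C2).*

*Proof.* For small $\sigma$, we have $\psi(\sigma\xi_k)=\sigma\xi_k$ and $\psi(\sigma w_k)=\sigma w_k$. By (2) and Lemma 3, $\Lambda^T_\sigma-\Lambda^\star_\sigma=o(\sigma^p)$.

First take $h=0$, and let $g$ be a monomial of degree $d\in\{1,\dots,p\}$ in $\psi(y_0),\dots,\psi(y_{N-1})$. Then $\Lambda^T_\sigma-\Lambda^\star_\sigma$ is $\varepsilon\sigma^d$ times the error in the corresponding moment. This proves (C2), and with it (C1) at the root.

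Next take $g=0$ and $h=\psi^\alpha$ with $1\le|\alpha|\le r$. Since $\mathbb E\xi_k^\alpha=\mu_\alpha$ by (C2),
$$\Lambda^T_\sigma-\Lambda^\star_\sigma=\frac{\varepsilon^2}{2}\,\sigma^{2|\alpha|}\sum_{k=1}^{N-1}\mathbb E\big[(\mathbb E_k\xi_k^\alpha-\mu_\alpha)^2\big].\tag{6}$$
As $2|\alpha|\le p$, the sum must vanish. Every node has positive probability, so (C1) follows. ∎

**Theorem 1 (Order conditions).** *Let Assumption 1 hold and let $p\ge1$. For a scenario tree $T$, the following are equivalent:*

1. *$T$ has order $2p+2$.*
2. *$\Delta V^T_\sigma=o(\sigma^{2p})$ for every regular problem with linear time-varying dynamics, additive noise and strongly convex total cost.*
3. *$T$ satisfies (C1) and (C2).*

*Proof.* Statement 1 implies 2, and 2 implies 3 by Lemma 4.

Assume 3. Truncations of $T$ inherit (C1) and (C2), and the tail problem starting at $\bar x_k$ is regular. Lemma 2 therefore gives $\pi^T_{\sigma,k}-\pi^\star_{\sigma,k}=O(\sigma^{p+1})$ near $\bar x_k$ for every $k$. The noise is bounded, so the closed-loop states converge uniformly to $\bar x_k$ as $\sigma\to0$. Locally, $A_{\sigma,k}(x,u)\le C\|u-\pi^\star_{\sigma,k}(x)\|^2$ by Lemma 1. Thus (2) is $O(\sigma^{2p+2})$. ∎

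**Remark 1.** For $p=1$ the conditions reduce to $\mathbb E\xi_k=0$, which recovers the fourth order of [2]. A tree with a level at which no node branches cannot have order six, since (C1) would force $\xi_k=0$ there, contradicting (C2). In particular, no robust horizon shorter than $N$ improves on the order of nominal MPC, although it may improve the constant.

## IV. Analysis of the tree size

### A. Orders six and eight

For $p\in\{2,3\}$, condition (C1) only requires $\mathbb E_k\xi_k=0$. A node can satisfy this without branching.

**Theorem 2 (Trees of linear size).** *Let Assumption 1 hold. Then $S_6(N)=nN+1$ and $S_8(N)\le\binom{n+3}{3}N$. If all third moments of $\mathcal W$ vanish, then $S_8(N)=2nN$.*

*Proof.* *Order six.* By (C2), the constant $1$ and the $nN$ components of $\check\xi$ are orthonormal functions on the scenarios. Hence $S_6(N)\ge nN+1$.

Conversely, take a tree with $nk+1$ nodes at depth $k$ and any positive probabilities. The functions of the node at depth $k+1$ that are annihilated by $\mathbb E_k$ form a space of dimension $n$. Choose an orthonormal basis of it as the components of $\xi_k$. The spaces for different $k$ are orthogonal, so (C1) and (C2) hold for $p=2$.

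*Order eight, construction.* Let $z$ follow a rule with zero mean, identity covariance and third moments $\mu_\alpha/\sqrt N$. These are the moments of $w$ multiplied by an independent sign with mean $1/\sqrt N$, so $\binom{n+3}{3}$ atoms suffice. If the third moments vanish, take the uniform rule on the $2n$ points $\pm\sqrt n\,e_i$.

Let $K$ be uniform on $\{0,\dots,N-1\}$ and independent of $z$. Set
$$\xi_K=\sqrt N\,z,\qquad\xi_k=0\quad(k\ne K),\tag{7}$$
and let the tree reveal $(K,z)$ only on the transition from depth $K$ to depth $K+1$. This tree is a *comb*: it branches only along a central path. It satisfies $\mathbb E_k\xi_k=0$, and the moments of each $\xi_k$ are exact up to degree three.

A monomial of degree at most three that involves several stages vanishes on the comb. Its true expectation is also zero, because some stage enters it linearly. Thus (C2) holds for $p=3$.

*Order eight, lower bound.* We use the parity argument from cubature theory, cf. [9]. Let the third moments of $\mathcal W$ vanish, and let $T$ have order eight. The components of $\check\xi$ span a space $X$ of functions on the scenarios, with $\dim X=nN$. Choose $\ell\in X$ that is nonzero wherever $\check\xi\ne0$. Multiplication by $\ell$ is injective on $X$. All third moments of $\check\xi$ vanish by (C2), so $\ell X$ is orthogonal to $X$. Hence there are at least $2nN$ scenarios. ∎

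### B. The barrier

For $p\ge4$, condition (C1) prescribes the covariance at every node. Every non-leaf node then has at least $n+1$ children, so $S_q(N)\ge(n+1)^N$ for all $q>8$. The next result shows that this cannot be avoided by letting the tree depend on the problem, the initial state or $\sigma$.

**Theorem 3 (Eighth-order barrier).** *Let Assumption 1 hold. For each $N$ there are a regular problem and constants $c,\bar\sigma>0$ such that*
$$\Delta V^T_\sigma\ge c\,\sigma^8$$
*for all $\sigma\in(0,\bar\sigma]$ and all trees $T$ with fewer than $(n+1)^N$ scenarios. The problem has linear time-varying dynamics, additive noise and strongly convex total cost. Its state and input dimensions depend only on $n$, while $c$ and $\bar\sigma$ may depend on $N$.*

*Proof.* Consider the problems (5) with $(g,h)$ equal to
$$\big(\psi(y_0)^\alpha,\,0\big),\quad\Big(\sum_{k\ge1}\psi(y_k)^\alpha,\,0\Big),\quad\big(0,\,\psi^\alpha\big),\quad\Big(\sum_{k\ge0}\|\psi(y_k)\|^4,\,0\Big),$$
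for all $\alpha$ with $|\alpha|\in\{1,2\}$. Each has $n+2$ states. Run them in parallel, with separate inputs and common noise, and add their costs. Both the true OCP and the tree OCP decouple, so the term $k=0$ in (2) is the sum of the expressions in Lemma 3.

Suppose that the claim fails for this problem. Then there is a sequence of levels $\sigma\to0$ and of trees with fewer than $(n+1)^N$ scenarios along which $\Delta V^T_\sigma=o(\sigma^8)$. For each component problem, $\Lambda^T_\sigma-\Lambda^\star_\sigma=o(\sigma^4)$.

Put $\zeta_k:=\psi(\sigma\xi_k)/\sigma$. The first three choices of $(g,h)$ give, for $|\alpha|\in\{1,2\}$,
$$\mathbb E\zeta_0^\alpha\to\mu_\alpha,\qquad\sum_{k\ge1}\mathbb E\zeta_k^\alpha\to(N-1)\mu_\alpha,\qquad\sum_{k\ge1}\mathbb E\big[(\mathbb E_k\zeta_k^\alpha)^2\big]\to(N-1)\mu_\alpha^2.$$
Expanding the squares yields $\sum_{k\ge0}\mathbb E[(\mathbb E_k\zeta_k^\alpha-\mu_\alpha)^2]\to0$. The fourth choice shows that $\sum_k\mathbb E\|\zeta_k\|^4$ is bounded.

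There are finitely many tree shapes. Pass to a subsequence on which the shape is fixed and all node probabilities converge. Call a node *persistent* if its limiting probability is positive. At a persistent node of depth $k<N$, the conditional first and second moments of $\zeta_k$ tend to $0$ and $I$, and the conditional fourth moment is bounded.

Let the children of this node have transition probabilities $P_i$ and values $z_i$ of $\zeta_k$, so that $P_i\|z_i\|^4\le C$. For a child that is not persistent, and $d\le2$,
$$P_i\|z_i\|^d\le C^{d/4}P_i^{1-d/4}\to0.$$
The values at the persistent children are bounded, and converge along a further subsequence. In the limit, the persistent children therefore carry a distribution with zero mean and identity covariance. This requires at least $n+1$ of them.

The root is persistent, so there are at least $(n+1)^N$ persistent leaves, a contradiction. ∎

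### C. Growth beyond the barrier

Let $m_r$ be the least number of atoms of a rule of degree $r$. Define
$$\eta_p:=\inf\sum_i\lambda_iH(\nu_i),\qquad\gamma_p:=\max\{m_r,\,e^{\eta_p}\}.\tag{8}$$
The infimum is over finite convex combinations in which each rule $\nu_i$ has degree $r$ and the mixture $\sum_i\lambda_i\nu_i$ has degree $p$. Both quantities in (8) concern a single stage.

To attain the rate $\gamma_p$, we keep accurate rules only on typical paths, as in source coding [18], and use minimal rules elsewhere. This causes small errors in (C2), which we then cancel exactly. We first introduce coordinates for these errors.

Suppose that $\mathcal W$ has a density. Let $\varphi_a$, $|a|\le r$, be the $\mathcal W$-orthonormal polynomials obtained from the monomials ordered by degree, with $\varphi_0=1$. For a tuple of multi-indices $\beta=(\beta_0,\dots,\beta_{k-1})$, write $|\beta|=\sum_l|\beta_l|$ and $\varphi_\beta=\prod_{l<k}\varphi_{\beta_l}(\xi_l)$.

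Let $\mathcal J$ be the set of triples $j=(k,\alpha,\beta)$ with $k<N$, $|\alpha|>r$ and $|\alpha|+|\beta|\le p$. Then $|\beta|\le r$, and $|\mathcal J|\le\binom{nN+p}{p}$. The *defect* of a tree is the vector $D\in\mathbb R^{\mathcal J}$ with
$$D_j:=\mathbb E\big[\varphi_\beta\,(\xi_k^\alpha-\mu_\alpha)\big].$$

If (C1) holds and $D=0$, then (C2) holds. Indeed, in the expectation of any monomial of degree at most $p$, the factor $\xi_k^\alpha$ of the latest stage can then be replaced by $\mu_\alpha$, and this step can be repeated.

Trees can be *mixed* by identifying their roots and multiplying their first transition probabilities by convex weights. Mixing preserves (C1), averages the defects and adds the numbers of scenarios.

**Lemma 5.** *Let $\mathcal W$ have a density, and fix $p\ge1$ and $\varepsilon>0$. There are $\delta,c,C>0$, independent of $N$, with the following property. For all large $N$, each $j\in\mathcal J$ and each sign, there is a tree that satisfies (C1), has at most $CNe^{3\varepsilon N}\gamma_p^N$ scenarios, and obeys*
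$$\|D\mp\delta e_j\|_\infty\le CNe^{-cN}.$$

*Proof.* *Step 1: a schedule of rules.* Choose a mixture in (8) of rules $\nu_1,\dots,\nu_R$ with mean entropy at most $\eta_p+\varepsilon$. Divide the circle $\mathbb R/\mathbb Z$ into half-open arcs of lengths $\lambda_i$. For an integer $M$, put $\nu^\theta_l:=\nu_i$ if $\theta+l/M$ lies in arc $i$.

At most $MR$ different sequences $(\nu^\theta_l)_l$ occur. For each $l$, the average of $\nu^\theta_l$ over uniform $\theta$ has degree $p$. In each period, $\nu_i$ occurs at most $M\lambda_i+1$ times. We can therefore fix $M$ so large that, with $\kappa:=\eta_p+2\varepsilon$,
$$\sum_{l<t}H(\nu^\theta_l)\le t\kappa+C\qquad\text{for all }t,\theta.\tag{9}$$

*Step 2: a prescribed defect.* Take a rule $\nu_*$ of degree $2p$. If a polynomial of degree at most $p$ vanishes on its support, then its square has zero integral under $\mathcal W$, so the polynomial is zero. Hence, for each $\alpha$ with $r<|\alpha|\le p$, there is a signed measure $\rho_\alpha$ on this support whose $\alpha$-th moment is one and whose other moments of degree $0,\dots,p$ are zero.

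Given $j=(k,\alpha,\beta)$, let $T^\theta$ use the rule $\nu^\theta_l$ at all nodes of depth $l$, except at the following at most $r+1$ levels:

- At the levels $l<k$ with $\beta_l\ne0$, it uses $\nu_*$.
- At level $k$, it uses $\nu_*\pm\delta\varphi_\beta\rho_\alpha$, which depends on the node through $\varphi_\beta$.

The factor $\varphi_\beta$ is bounded independently of $N$ and $j$. Choose $\delta$ so that the perturbed weights are at least half those of $\nu_*$. All rules have degree $r$, so (C1) holds.

We claim that the mixture of the trees $T^\theta$ over $\theta$ has defect $\pm\delta e_j$. Consider $j'=(k',\alpha',\beta')\in\mathcal J$.

If $k'\ne k$, the rule at level $k'$ does not depend on the node, so
$$D_{j'}(T^\theta)=\mathbb E\varphi_{\beta'}\cdot\big(\mathbb E\xi_{k'}^{\alpha'}-\mu_{\alpha'}\big).$$
By (C1), the first factor is one for $\beta'=0$ and zero otherwise. The second factor averages to zero over $\theta$.

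If $k'=k$, then $D_{j'}(T^\theta)$ is zero for $\alpha'\ne\alpha$ and equals $\pm\delta\,\mathbb E[\varphi_\beta\varphi_{\beta'}]$ for $\alpha'=\alpha$. The variables $\xi_l$, $l<k$, are independent. Each factor $\varphi_{\beta_l}\varphi_{\beta'_l}$ is integrated exactly, since either the rule is $\nu_*$ or the factor has degree at most $r$. Orthonormality proves the claim.

*Step 3: pruning.* Call a node of $T^\theta$ at depth $t$ *light* if its probability is below $e^{-t\kappa-\varepsilon N}$. The negative logarithm of the node probability is at most $C$ plus the sum of $-\log\nu^\theta_l(\{\xi_l\})$ over the nonexceptional levels $l<t$. These summands are independent and uniformly bounded, and their means are $H(\nu^\theta_l)$. By (9), Hoeffding's inequality and a union bound over $t$, a path meets a light node with probability at most $Ne^{-cN}$ for large $N$.

Below each light node that has no light ancestor, replace the subtree by one that uses a fixed $m_r$-point rule of degree $r$ everywhere. This preserves (C1). All disturbance values belong to a finite set independent of $N$, so the integrands defining $D$ are uniformly bounded. Each component of the defect thus changes by at most $CNe^{-cN}$.

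At depth $t$, at most $e^{t\kappa+\varepsilon N}$ nodes are not light, and each has at most $C$ children. The pruned tree therefore has at most
$$C\sum_{t=0}^Ne^{t\kappa+\varepsilon N}m_r^{N-t}\le C(N+1)\,e^{3\varepsilon N}\gamma_p^N$$
scenarios. Mixing the at most $MR$ pruned trees proves the lemma. ∎

**Theorem 4 (Growth rate).** *Let Assumption 1 hold and let $p\ge1$. Then $S_{2p+2}(N)\ge\gamma_p^N$ for every $N$. If $\mathcal W$ has a density, then*
$$\lim_{N\to\infty}S_{2p+2}(N)^{1/N}=\gamma_p.$$

*Proof.* Let a tree of order $2p+2$ have $S$ scenarios. By (C1), every non-leaf node has at least $m_r$ children, so $S\ge m_r^N$.

The entropy of the random leaf is at most $\log S$. By the chain rule, it is at least the sum over $k$ of the mean entropy of the rules at depth $k$. These rules have degree $r$. Their mixture is the law of $\xi_k$, which has degree $p$ by (C2). Hence $\log S\ge N\eta_p$.

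For the upper bound, take the $2|\mathcal J|$ trees of Lemma 5. Since $|\mathcal J|$ is polynomial in $N$, we have $|\mathcal J|\,CNe^{-cN}<\delta$ for large $N$. We claim that zero then lies in the convex hull of their defects. Otherwise, some vector $a$ with $\|a\|_\infty=1$ satisfies $a^\top D>0$ for all of them. Choose $j$ with $|a_j|=1$, and the tree for $j$ whose sign is opposite to that of $a_j$. For this tree,
$$a^\top D\le-\delta+|\mathcal J|\,CNe^{-cN}<0,$$
a contradiction.

Some mixture thus satisfies (C1) and $D=0$, and has order $2p+2$ by Theorem 1. It has at most $2|\mathcal J|CNe^{3\varepsilon N}\gamma_p^N$ scenarios. Since $\varepsilon$ was arbitrary, the limit follows. ∎

The rate can be evaluated in two common cases.

**Corollary 1.** *Let $\mathcal W$ satisfy Assumption 1 and have a density.*

1. *If $\mathcal W$ is invariant under orthogonal maps, then $S_q(N)^{1/N}\to n+1$ for $q=10$ and $q=12$.*
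2. *Let $n=1$ and $q=2p+2$. If the moments of $\mathcal W$ up to degree $p$ are those of the standard normal law, then $S_q(N)^{1/N}\to\lceil q/8\rceil$.*

By the first statement, the base $n+1$ in Theorem 3 cannot be increased in general. In the second case, a tree that repeats one rule at every node needs $\lceil q/4\rceil$ branches, about twice the optimal growth factor.

*Proof.* 1) The uniform rule on a regular simplex of circumradius $\sqrt n$ has degree two, so $m_2=n+1$. Averaging it over the orthogonal group gives the uniform law on a sphere. By Carathéodory's theorem, a finite mixture of such simplex rules has the same moments as this law up to degree five.

For an invariant law with identity covariance, these moments are determined by $\mathbb E\|z\|^4$. This value is $n^2$ on the sphere and can be any larger number. Mixing in such a law with an arbitrarily small weight $t$ therefore reproduces the moments of $\mathcal W$ up to degree five. By Tchakaloff's theorem, the added law can be replaced by a rule with at most $\binom{n+5}{5}$ atoms. Letting $t\to0$ gives $\eta_4,\eta_5\le\log(n+1)$.

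2) By Gaussian quadrature, $m_r=\lfloor p/4\rfloor+1=\lceil q/8\rceil=:m$. We must show that $\eta_p\le\log m$. Let degrees refer to the normal law. Since $\eta_p$ is nondecreasing in $p$, we may take $p=4m-1$ and $r=2m-1$.

It suffices to find a mixture of symmetric rules of degree $r$ that has degree $2r-1$, has $2r$-th moment at most $\mu_{2r}$, and has mean entropy at most $\log m$. To see this, increase the last off-diagonal entry of the Jacobi matrix of the $(r+1)$-point Gauss–Hermite rule. This gives symmetric $(r+1)$-point rules of degree $2r-1$ whose $2r$-th moment takes any value of at least $\mu_{2r}$. Mixing in one of them with arbitrarily small weight raises the degree to $2r+1=p$, at an arbitrarily small cost in entropy.

Below, $a\!:\!\omega$ denotes an atom $a$ with weight $\omega$.

- For $m=1$, take the point mass at zero.
- For $m=2$, mix $\{\pm1\!:\!\frac12\}$ and $\{0\!:\!\frac56,\ \pm\sqrt6\!:\!\frac1{12}\}$ with weights $\frac35$ and $\frac25$. Both have degree three. The even moments of the mixture are $1,3,15$, and the mean entropy is below $0.65<\log2$.
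- For $m=3$, mix $\{0\!:\!\frac23,\ \pm\sqrt3\!:\!\frac16\}$ and $\{0\!:\!\frac29,\ \pm1\!:\!\frac38,\ \pm3\!:\!\frac1{72}\}$ equally. Both have degree five. The even moments of the mixture are $1,3,15,105$ and $861\le945$. The mean entropy is below $1.03<\log3$.

For $m\ge4$, take the $r$-point Gauss–Hermite rule, which has degree $2r-1$ and underestimates $\mu_{2r}$. Its atoms are the zeros of a solution of $\phi''+(r+\frac12-\frac{x^2}4)\phi=0$. By Sturm comparison, they are at least $s=\pi/\sqrt{r+1/2}$ apart.

We now use a standard entropy estimate [18]. Adding independent uniform noise of width $s$ gives a density with differential entropy $H+\log s$ and variance $1+s^2/12$. The normal law maximizes entropy for a given variance, so
$$e^{2H}\le2\pi e\big(s^{-2}+\tfrac1{12}\big)<3.5\,m+0.6<m^2.\qquad∎$$

**Remark 2.** The entropy term in (8) cannot be dropped. Let $n=2$, and let $z$ follow a rule of degree two. Denote by $s_i\in\{\pm1\}$ the sign of $z_i$, and put $\tau_i=\mathbb E(z_i^2-1)^2$. Since $|z_i-s_i|\le|z_i^2-1|$, we have $|\mathbb Es_i|\le\sqrt{\tau_i}$ and $|\mathbb Es_1s_2|\le\sqrt{\tau_1}+\sqrt{\tau_2}$. The law $P$ of $(s_1,s_2)$ therefore satisfies $\sum P^2\le\frac14(1+3\tau_1+3\tau_2)$, and the rule has entropy
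$$H\ge-\log\textstyle\sum P^2\ge\log4-3(\tau_1+\tau_2).$$
Average this over a mixture of degree four. If both noise components have fourth moment at most $1.04$, then $\eta_4\ge\log4-0.24>\log3=\log m_2$.

## V. Illustration

Consider the scalar system $x^+=x+u+\sigma w$, where $w=\pm1$ with equal probability. Let $L=e^u$, $E=e^{-x}$, $\bar x_0=0$ and $U=[-1,1]$. This problem is regular, and for small $\sigma$ its DP recursion can be solved on any fixed tree.

At a node with $j$ remaining steps, the optimal input is $u=(b-x)/(j+1)$ and the value is $(j+1)e^u$. Here $b=0$ at the leaves, and
$$b=j\log\mathbb E\exp\big((b^+-\sigma\xi)/j\big),$$
where the expectation is over the children and $b^+$ is their value of $b$. The exact tree has $b=\sum_{j=1}^Nj\log\cosh(\sigma/j)$ at the root. Along the central path of the comb (7),
$$b_j=j\log\Big[\tfrac1j\cosh\big(\sigma\sqrt N/j\big)+\big(1-\tfrac1j\big)e^{b_{j-1}/j}\Big].$$

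Expanding these recursions for $N=10$ gives the following leading errors in the first input.

| Tree | Scenarios | Input error | Order |
|---|---|---|---|
| Nominal | 1 | $-0.133\,\sigma^2$ | 4 |
| Full branching for nine stages, then $\xi_9=0$ | 512 | $-0.045\,\sigma^2$ | 4 |
| Sequences (7), all revealed after the first step | 20 | $-0.088\,\sigma^2$ | 4 |
| Comb (7) | 20 | $-0.061\,\sigma^4$ | 8 |

The last two trees contain the same disturbance sequences with the same probabilities, and only the comb satisfies (C1) for $p=3$. For this noise, every tree of order greater than eight has at least $1024$ scenarios, which is the size of the exact tree.

## VI. Conclusions

For regular problems with bounded i.i.d. noise, the order of a scenario tree is determined by its joint moments and by its conditional moments of half the degree. Trees of linear size therefore double the order of nominal MPC from four to eight. Every higher order requires branching at all nodes, and for noise with a density the resulting growth rate is given by (8).

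These statements concern $\sigma\to0$ at a fixed horizon, without active constraints. The error constants are not claimed to be uniform in $N$, and the comb uses disturbances of size proportional to $\sigma\sqrt N$. The barrier is a worst-case statement about trees with positive probabilities, which prevent cancellation in (6). It does not apply to other approximations, such as direct expansions of the optimal policy in $\sigma$ [3].
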